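# Entropic Affinities: Smoothness and Dimension-Free Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Entropic affinities give each of $N$ data points its own Gaussian bandwidth, so that all points have the same perplexity $K$. We ask whether the clusters of the resulting graph belong to the distribution behind the data, without assuming that the dimension is small. We first show that constant perplexity characterizes the bandwidth rules whose affinities change most slowly with the query point. We then consider i.i.d. samples from any distribution on $\mathbb R^D$ that gives no mass to spheres, with $C\log N\le K\le N/20$. With high probability, every $[0,1]$-valued function on the sample has an out-of-sample counterpart whose weighted Dirichlet energy is at most its graph energy plus $K^{-1/2}$, up to powers of $\log N$. For affinities restricted to at most $10K$ neighbors, without self-affinities, we bound every graph eigenvalue from below in terms of the corresponding population eigenvalue, with additive error $\log N/K$. No constant depends on the dimension or the distribution. For a mixture of boundedly many Gaussians with comparable covariance eigenvalues, in any dimension $D\ge\log N$, a polylogarithmic perplexity therefore forces every sufficiently sparse cut to be nearly a union of components. In contrast, large but unequal perplexities can make almost perfect clusters out of a single Gaussian of high enough dimension.

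---

Spectral clustering and nonlinear embedding look for functions that vary little along the edges of an affinity graph. Such a function is useful only if it reflects the distribution that produced the data. With one bandwidth per point this is a real concern, because the graph then has $N$ parameters fitted to $N$ observations.

The guarantees we know of are of three kinds.

- Continuum limits fix a domain or manifold and let $N\to\infty$ (García Trillos et al., 2016; Calder & García Trillos, 2022; Cheng & Wu, 2022). Murray & Pickarski (2024) and Calder et al. (2026) study such limits for t-SNE. These arguments need small neighborhoods, hence samples of size exponential in the intrinsic dimension.
- Other results avoid this by using a fixed kernel, which does not adapt to the data (Rinaldo & Wasserman, 2010; Rosasco et al., 2010).
- Recent high-dimensional results concern threshold graphs on specific spherical or Gaussian models (Fernandez & Zhu, 2026; Mao & Muthukumar, 2026).

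We study the affinities of Hinton & Roweis (2003). Given a query $x\in\mathbb R^D$ at distances $d_j$ from some data points $x_j$, they are

$$p_j(x)=\frac{e^{-\beta d_j^2}}{\sum_l e^{-\beta d_l^2}},\qquad\text{with }\beta=\beta(x)\text{ such that }H(p):=-\sum_jp_j\log p_j=\log K. \tag{1}$$

Row $i$ of the affinity matrix $P$ is (1) at $x=x_i$, computed from the other $N-1$ points. In the version *with self-affinities*, the list of distances has one more entry, equal to 0, for the query itself. Both versions are covered unless we say otherwise. The graph energy of $f\in\mathbb R^N$ is

$$E(f)=\frac1N\sum_{i,j}P_{ij}(f_i-f_j)^2 .$$

For binary $f$, this is the weight of a cut divided by $N$.

Vladymyrov & Carreira-Perpiñán (2013) named these affinities *entropic* and treated them as functions of an arbitrary query. They proved that $\beta(x)$ is differentiable and used its slow variation to speed up root finding. They also found empirically that the affinities outperform simpler rules. We show that slow variation has a statistical consequence: structure in the graph implies structure in the distribution, in any dimension. Section 1 gives deterministic properties, section 2 the main theorems, and section 3 their consequences for noisy data. The longer proofs are in the supplementary material that follows the references.

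Throughout, $C,c>0$ denote absolute constants, and

$$L=\log N,\qquad k=\lceil K/4\rceil,\qquad C_0L\le K\le N/20,$$

where $C_0$ is a sufficiently large absolute constant.

## 1. Smoothness and stability of entropic affinities

Take a list $d_1\le\dots\le d_n$ with $K<n\le N+1$, and let $\delta=d_k-d_1$. If $\delta>0$, the entropy decreases strictly in $\beta$ from $\log n$ to a limit below $\log K$. So (1) has a unique root $\beta>0$, which is smooth in $x$ by the implicit function theorem (Vladymyrov & Carreira-Perpiñán, 2013).

We measure changes in $p$ by the Euclidean norm of changes in $\sqrt p$, that is, by Hellinger distance.

**Theorem 1.1.** *Let $b(x)>0$ be any differentiable bandwidth rule and let $p_j\propto e^{-b(x)d_j^2}$. Wherever the distances are not all equal, the derivative in a direction $u$ satisfies*

$$\|\partial_u\sqrt p\|^2=b^2\min_{a\in\mathbb R}\operatorname{Var}_p\!\big(u\cdot x_j-a\,d_j^2\big)+\frac{(\partial_uH)^2}{4\operatorname{Var}_p(\log p_j)} .$$

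*Proof.* The score $s_j=\partial_u\log p_j$ is $2b\,u\cdot x_j-(\partial_ub)d_j^2$ minus its mean, and $\|\partial_u\sqrt p\|^2=\frac14\operatorname{Var}_p(s_j)$. Also $\partial_uH=b\operatorname{Cov}_p(s_j,d_j^2)$ and $\operatorname{Var}_p(\log p_j)=b^2\operatorname{Var}_p(d_j^2)$. Split $s$ in $L^2(p)$ into its projection on the centered squared distances and the orthogonal remainder. These give the second and first terms, respectively. ∎

The first term does not involve $\nabla b$, and a suitable $\nabla b$ cancels the second in all directions. So a rule is everywhere the slowest-varying one with its given value exactly when its perplexity is locally constant. This yields a bound in which neither $\nabla\beta$ nor $D$ appears.

**Theorem 1.2.** *If $\delta>0$, the entropic affinities satisfy the following.*

*(a) $p_k\ge 1/\big(n\log_2(4n/K)\big)$.*

*(b) $\|\partial_u\sqrt p\|^2\le3L^2/\delta^2$ for every unit vector $u$.*

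*(c) Delete entries of total probability $t$, and suppose (1) has a solution $\tilde p$ on the remaining ones. Then $\|\sqrt p-\sqrt{\tilde p}\|^2\le CL(t+1/N)$.*

A row of perplexity $K$ may put most of its mass on one neighbor. For the analysis we therefore use the *capped affinities*

$$q_j=\frac{a_j}{\sum_la_l},\qquad a_j=\frac{p_j}{1+Kp_j},$$

where $j,l$ range over data points only, omitting any self entry. The graph and its energy are still those of $P$.

**Lemma 1.3.** *We have $q_j\le4L\min(p_j,1/K)$. For any two distributions $p,\tilde p$ of perplexity $K$ on at most $N+1$ entries, $\|\sqrt q-\sqrt{\tilde q}\|^2\le4L\|\sqrt p-\sqrt{\tilde p}\|^2$.*

Given $f\in\mathbb R^N$, define its out-of-sample map $\bar f(x)=\sum_jq_j(x)f_j$, using all $N$ points. Since $\partial_u\bar f=2\sum_j\sqrt{q_j}\,(f_j-\bar f)\,\partial_u\sqrt{q_j}$, Cauchy–Schwarz, Theorem 1.2(b) and Lemma 1.3 give

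$$\delta(x)^2|\nabla\bar f(x)|^2\le48L^3\operatorname{Var}_{q(x)}(f). \tag{2}$$

## 2. Generalization of entropic affinities

From now on, $x_1,\dots,x_N$ are i.i.d. from a distribution $\mu$ that gives no mass to any sphere. Any distribution with a density qualifies. The points may carry hidden labels, in which case the pairs $\omega_i=(x_i,z_i)$ are i.i.d. For functions of $\omega$, we write $\|\cdot\|_\mu$ for the population $L^2$ norm and $\|\cdot\|_N$ for the root mean square over the sample.

Let $r_-(x)$ and $r_+(x)$ be the smallest radii at which the ball around $x$ has mass $K/(32N)$ and $K/(16N)$. Both are 1-Lipschitz. Define the *resolution* and the *population energy* by

$$\rho=\begin{cases}r_+-r_-&\text{without self-affinities,}\\ r_+&\text{with self-affinities,}\end{cases}\qquad\quad \mathcal D(g)=\int\rho^2|\nabla g|^2\,d\mu .$$

Here $\rho>0$ everywhere, and $|\nabla g|(x)=\limsup_{y\to x}|g(y)-g(x)|/|y-x|$.

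For a fixed continuous density $\pi>0$ and $K/N\to0$, $\rho(x)$ is asymptotically proportional to $(K/(N\pi(x)))^{1/D}$. The integrand of $\mathcal D$ then becomes a multiple of $(K/N)^{2/D}|\nabla g|^2\pi^{1-2/D}$. This is the scaling and weight in the continuum limit of Murray & Pickarski (2024). Our results take no such limit.

### 2.1. Full affinities

Fix $J\ge1$ and a family $\mathcal F$ of at most $N^J$ functions of $\omega$ with values in $[0,1]$, chosen independently of the sample. They serve to compare functions on the sample with functions on the population. Put $\varepsilon=L^2\sqrt{J/K}$.

For $f\in[0,1]^N$, let $\varphi(q,\omega)$ denote either

$$\operatorname{Var}_q(f)\qquad\text{or}\qquad\sum_jq_j\big(f_j-F(\omega)\big)^2\quad(F\in\mathcal F). \tag{3}$$

Let $q^i$ be the capped version of row $i$ of $P$. Define the in-sample and out-of-sample averages

$$\hat\Phi=\frac1N\sum_i\varphi(q^i,\omega_i),\qquad \Phi=\mathbb E_\omega\,\varphi(q(x),\omega),$$

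where $\omega=(x,z)$ is a fresh observation.

**Theorem 2.1.** *Fix $\theta\in(0,1]$. With probability at least $1-N^{-2}$, for all $f\in[0,1]^N$ and all choices in (3),*

$$\Phi\le(1+\theta)\hat\Phi+C\varepsilon/\theta,\qquad\hat\Phi\le(1+\theta)\Phi+C\varepsilon/\theta .$$

The bound is uniform in $f$, so $f$ may be the output of any algorithm run on the same data. Combining it with (2) gives our main result. Write

$$e(f)=L\,E(f)+L^2\sqrt{J/K}.$$

**Theorem 2.2.** *With probability at least $1-1/N$, every $f\in[0,1]^N$ has a locally Lipschitz counterpart $g_f:\mathbb R^D\to[0,1]$, equal to $\bar f$ outside a set of mass at most $1/N$, with the following properties.*

*(a) $\mathcal D(g_f)\le CL^3e(f)$.*

*(b) For every $F\in\mathcal F$,*

$$\|f-F\|_N^2\le C\big(\|g_f-F\|_\mu^2+e(f)\big),\qquad\|g_f-F\|_\mu^2\le C\big(\|f-F\|_N^2+e(f)\big).$$

*(c) If $f$ is binary, the transition region $B=\{1/3\le g_f\le2/3\}$ satisfies*

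$$\mu(B)\le Ce(f),\qquad\int_B\rho\,|\nabla g_f|\,d\mu\le CL^{3/2}e(f).$$

Part (c) says that a sparse cut of the graph determines a partition of the population with a small weighted boundary. More generally, a bounded function of low graph energy is close to the low-frequency space of the population. Let $[w]$ denote $w$ clipped to $[0,1]$.

**Corollary 2.3.** *Let $W$ be a fixed space of square-integrable functions of $\omega$, of dimension at most $J$. Suppose that, for some $\lambda>0$, every bounded locally Lipschitz $g$ satisfies $\lambda\min_{w\in W}\|g-w\|_\mu^2\le\mathcal D(g)$. With probability at least $1-1/N$, every $f\in[0,1]^N$ satisfies*

$$\inf_{w\in W}\|f-[w]\|_N^2\le C(1+L^3/\lambda)\,e(f).$$

*Proof.* Let $\mathcal F$ consist of the clipped elements of an $N^{-1/2}$-net of the unit ball of $W$. The net needs at most $(3\sqrt N)^J\le N^J$ elements. The projection of $g_f$ on $W$ lies in this ball, and clipping cannot increase the distance to $g_f$. So some $F\in\mathcal F$ has $\|g_f-F\|_\mu^2\le2\mathcal D(g_f)/\lambda+2/N$. Apply Theorem 2.2(a) and (b). ∎

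### 2.2. Sparse affinities

In practice, (1) is often solved on the $\kappa$ nearest neighbors only. Vladymyrov & Carreira-Perpiñán (2013) use $K=30$ and $\kappa=250$. For this version we can drop the boundedness of $f$ and improve the error.

Let $\lambda_1^N\le\lambda_2^N\le\cdots$ be the eigenvalues of the unnormalized graph Laplacian with weights $P+P^T$. Its Rayleigh quotient is $E(f)/\|f\|_N^2$. The population eigenvalues are

$$\lambda_j=\inf_V\ \sup_{g\in V\setminus\{0\}}\frac{\mathcal D(g)}{\|g\|_\mu^2},$$

where $V$ ranges over the $j$-dimensional spaces of bounded locally Lipschitz functions on which $\|\cdot\|_\mu$ is a norm.

**Theorem 2.4.** *Use sparse affinities with $K<\kappa\le10K$ and no self-affinities. With probability at least $1-1/N$,*

$$\lambda_j^N\ge c\min(1,\lambda_j)-\frac{\log N}{K}\qquad\text{for all }j=1,\dots,N.$$

The additive term cannot in general be $o(1/K)$. Take $K=N/100$, spread mass $1/N$ uniformly on $[1,4]$, and spread the rest uniformly on $[0,1]\cup[4,5]$. Then $\rho\ge c$ and the density on $[0,5]$ is at least $1/(3N)$, so $\lambda_2\ge c/K$. Yet with probability bounded away from zero the middle interval is empty and $\lambda_2^N=0$.

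## 3. Consequences for noisy high-dimensional data

### 3.1. Gaussian noise

Distances concentrate in high dimension, so one might fear that the resolution vanishes. Gaussian noise prevents this, whatever the signal.

**Theorem 3.1.** *Let $\mu=\nu*\mathcal N(0,\eta^2I_D)$, where $\nu$ is any probability distribution and $\eta>0$. Then, for every $x$,*

$$\rho(x)\ge c\,\eta\,(K/N)^{1/D}/L .$$

When $D\ge\log N$, this gives $\rho\ge c\eta/\log N$. Section 2 then controls the ordinary Dirichlet energy $\eta^2\int|\nabla g|^2d\mu$ with only logarithmic losses, however large $D$ is.

**Corollary 3.2.** *Let $\mu$ be a mixture of $J$ Gaussians with arbitrary means and weights, and covariances between $\eta^2I$ and $s^2I$. Let $z_i$ be the component of $x_i$, and put $\Gamma=(s/\eta)^2(N/K)^{2/D}$. Each of the following holds with probability at least $1-1/N$.*

*(a) For the full affinities, every $f\in[0,1]^N$ satisfies*

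$$\min_{\alpha\in[0,1]^J}\frac1N\sum_i(f_i-\alpha_{z_i})^2\le C\,\Gamma\Big(L^6E(f)+L^7\sqrt{J/K}\Big).$$

*(b) For the sparse affinities of Theorem 2.4, $\lambda^N_{J+1}\ge c/(\Gamma L^2)-L/K$.*

*Proof.* Let $W$ be the functions of $z$. The Gaussian Poincaré inequality on each component gives $\min_{w\in W}\|g-w\|_\mu^2\le s^2\int|\nabla g|^2d\mu$. By Theorem 3.1, Corollary 2.3 applies with $\lambda=c/(\Gamma L^2)$, which gives (a). Every $(J+1)$-dimensional space contains a nonzero function orthogonal to $W$. Hence $\lambda_{J+1}\ge\lambda$, and Theorem 2.4 gives (b). ∎

Suppose $J$ and $s/\eta$ are bounded and $D\ge\log N$. For the full affinities with $K\ge L^{15}$, rounding $\alpha$ shows that every cut with $E(f)\le L^{-7}$ differs from a union of components in $o(N)$ points. For the sparse affinities with $K\gg L^3$, the eigenvalue $\lambda^N_{J+1}$ is at least of order $L^{-2}$. The components may overlap arbitrarily.

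### 3.2. Other choices of bandwidth

One might expect any bandwidths that leave each point with many effective neighbors to be equally safe. They are not.

**Theorem 3.3.** *Let $x_1,\dots,x_N$ be i.i.d. $\mathcal N(0,I_D)$, with $D$ sufficiently large in terms of $N$. With probability tending to 1 as $N\to\infty$, the following holds for every $f\in\{0,1\}^N$. There are a binary $f'$, differing from $f$ in at most $N^{1-c}$ places, and per-point Gaussian bandwidths (without self-affinities), such that every row has perplexity at least $N^{0.9}$ and $E(f')\le N^{-c}$.*

So unequal perplexities can make essentially any labeling of pure noise look like a clustering. On the same data, Corollary 3.2 shows that entropic affinities with $K\ge CL^{14}$ give $E(f)\ge c/L^6$ for every cut with at least $N/4$ points on each side.

## 4. Discussion

The results go in one direction. They show that structure in the graph comes from the distribution. They do not show that every cluster of the distribution is visible in the graph.

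For the full affinities the error is additive and $f$ is bounded, so very small clusters and strongly localized eigenvectors are not controlled. We do not know whether Theorem 2.4 has an analogue for them, or whether the rate $K^{-1/2}$ is optimal. The constants and logarithmic powers are not optimized and give no numerical guarantee at $K=30$. In fixed low dimension, continuum-limit theorems allow smaller neighborhoods and identify exact limits.

Several ingredients have precedents. Theorem 1.1 is an instance of parameter orthogonality (Cox & Reid, 1987). A different variational description of entropic affinities, at a fixed query, is due to Van Assel et al. (2023). Relating leave-one-out and out-of-sample errors through stability goes back to Devroye & Wagner (1979) and Bousquet & Elisseeff (2002). Here it is combined with matrix concentration (Tropp, 2012) to cover all labelings at once. Comparing eigenvalues through an interpolation map follows Burago et al. (2014). Theorem 3.3 exploits the tendency of points of small norm to become hubs (Radovanović et al., 2010).

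## 5. Conclusion

Fixing the perplexity makes Gaussian affinities vary as slowly as possible with the query, and makes them stable under deletion of data. These two properties transfer bounded low-energy functions from the graph to the population, with losses independent of the dimension. For sparse affinities, a related argument bounds the whole spectrum from below.

## References

Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2, 2002.

Burago, D., Ivanov, S., and Kurylev, Y. A graph discretization of the Laplace–Beltrami operator. *J. Spectral Theory*, 4, 2014.

Calder, J. and García Trillos, N. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 60, 2022.

Calder, J., Huang, Z., Murray, R., and Pickarski, A. On the continuum limit of t-SNE for data visualization. arXiv:2604.12041, 2026.

Cheng, X. and Wu, H.-T. Convergence of graph Laplacian with kNN self-tuned kernels. *Information and Inference*, 11, 2022.

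Cox, D. R. and Reid, N. Parameter orthogonality and approximate conditional inference. *J. Royal Stat. Soc. B*, 49, 1987.

Devroye, L. and Wagner, T. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Information Theory*, 25, 1979.

Fernandez V, M. and Zhu, Y. Spectral concentration and recovery in sparse high-dimensional random geometric graphs. arXiv:2607.14304, 2026.

García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T., and Bresson, X. Consistency of Cheeger and ratio graph cuts. *JMLR*, 17, 2016.

Hinton, G. and Roweis, S. Stochastic neighbor embedding. *NIPS*, 15, 2003.

Mao, C. and Muthukumar, V. Recovery of latent inner products from an anisotropic Gaussian random geometric graph. arXiv:2607.23723, 2026.

Murray, R. and Pickarski, A. Large data limits and scaling laws for tSNE. arXiv:2410.13063, 2024.

Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space: Popular nearest neighbors in high-dimensional data. *JMLR*, 11, 2010.

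Rinaldo, A. and Wasserman, L. Generalized density clustering. *Annals of Statistics*, 38, 2010.

Rosasco, L., Belkin, M., and De Vito, E. On learning with integral operators. *JMLR*, 11, 2010.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Van Assel, H., Vayer, T., Flamary, R., and Courty, N. SNEkhorn: Dimension reduction with symmetric entropic affinities. *NeurIPS*, 2023.

Vladymyrov, M. and Carreira-Perpiñán, M. Á. Entropic affinities: Properties and efficient numerical computation. *ICML*, 2013.

## Supplementary material

### A. Proofs of Theorem 1.2 and Lemma 1.3

**Theorem 1.2(a).** Let $t=\sum_{j\ge k}p_j$. Since $k-1<K/4$, grouping the entries gives

$$\log K=H(p)\le\log2+(1-t)\log(K/4)+t\log n .$$

So $t\ge1/\log_2(4n/K)$, and $p_k\ge t/n$.

**Theorem 1.2(b).** By (a),

$$\beta\delta(\delta+2d_1)=\beta(d_k^2-d_1^2)=\log(p_1/p_k)\le2L .$$

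Thus $\beta\le2L/\delta^2$ and $\beta d_1\le L/\delta$. Also $\beta\sum_jp_j(d_j^2-d_1^2)=H(p)+\log p_1\le L$. Apply Theorem 1.1 with $\partial_uH=0$ and $a=0$:

$$\|\partial_u\sqrt p\|^2\le\beta^2\sum_jp_jd_j^2\le\beta^2d_1^2+\beta L\le3L^2/\delta^2 .$$

**Theorem 1.2(c).** Let $p'$ be $p$ conditioned on the remaining entries. Then $\|\sqrt p-\sqrt{p'}\|^2=2-2\sqrt{1-t}\le2t$. The grouping identity for entropy gives

$$|H(p')-\log K|\le t\log(e/t)+t\log n\le CL(t+1/N).$$

Both $p'$ and $\tilde p$ are proportional to $e^{-\beta d_j^2}$ on the same list, with possibly different values of $\beta$. For any two such distributions $p^{(1)},p^{(2)}$ with $\beta_1\ge\beta_2\ge0$,

$$\mathrm{KL}(p^{(1)}\|p^{(2)})=H(p^{(2)})-H(p^{(1)})+\beta_2\sum_j\big(p_j^{(1)}-p_j^{(2)}\big)d_j^2\le H(p^{(2)})-H(p^{(1)}),$$

because the mean squared distance decreases with $\beta$. Squared Hellinger distance is at most KL divergence, so $\|\sqrt{p'}-\sqrt{\tilde p}\|^2\le|H(p')-\log K|$. The triangle inequality finishes the proof. ∎

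**Lemma 1.3.** Let $A=\sum_j\min(p_j,1/K)$, summed over all entries. Let $t\le A$ be the total mass of the entries with $p_j\le1/K$. We have $\sum_jp_j\log(Kp_j)=0$ and $p_j\log(Kp_j)\ge p_j-1/K$. With Jensen's inequality, this gives

$$1-A\le\sum_{p_j\le1/K}p_j\log\frac1{Kp_j}\le t\log\frac n{Kt}\le A\log\frac nK+\frac1e .$$

Hence $A\ge(1-1/e)/\log(en/K)\ge0.63/L$. Since $\frac12\min(p_j,1/K)\le a_j\le\min(p_j,1/K)$, we get $\sum_la_l\ge(A-1/K)/2\ge1/(4L)$. This proves the first claim.

The map $s\mapsto s/\sqrt{1+Ks^2}$, which sends $\sqrt{p_j}$ to $\sqrt{a_j}$, is 1-Lipschitz. The map $y\mapsto y/\|y\|$ is $2\sqrt L$-Lipschitz on $\{\|y\|\ge1/(2\sqrt L)\}$. Composing them proves the second claim. ∎

### B. Proof of Theorem 2.1

We need a form of the matrix Chernoff bound. Let $M_1,\dots,M_m$ be i.i.d. $n\times n$ matrices with $0\preceq M_i\preceq bI$, mean $M$ and sample mean $\hat M$. For $\theta\in(0,1]$, with probability at least $1-2ne^{-\tau}$,

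$$\pm(\hat M-M)\preceq\theta M+\frac{b\tau}{m\theta}I. \tag{4}$$

To derive it, use $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$, valid for fixed symmetric $A$ and random symmetric $X$ (Tropp, 2012, Corollary 3.3). Convexity gives $\log\mathbb Ee^{sM_i/b}\preceq(e^s-1)M/b$ for real $s$. Iterating,

$$\mathbb E\operatorname{tr}\exp\Big(\frac mb\big(s\hat M-(e^s-1)M\big)\Big)\le n .$$

Markov's inequality with $s=\pm\theta$, together with $e^s-1\le s+s^2$, gives (4).

Now we prove the theorem. All values of $\varphi$ lie in $[0,1]$, so we may assume $J/K\le1/16$. We may also assume $\theta\le1/2$. Write $A\approx A'$ if each is at most $1+C\theta$ times the other, plus $C\varepsilon/\theta$. It suffices to prove $\Phi\approx\hat\Phi$ and then rescale $\theta$.

Let $T$ be a uniformly random set of $m=\lceil N\sqrt{J/K}\rceil\le N/2$ indices. Let $q^T(x)$ be the capped affinities computed from the points outside $T$. Ties between distances have probability zero, so all affinities below exist almost surely. Define

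$$\Phi^T=\mathbb E_\omega\,\varphi(q^T(x),\omega),\qquad\hat\Phi^T=\frac1m\sum_{i\in T}\varphi(q^T(x_i),\omega_i).$$

*Step 1: deleting $T$ changes little.* Fix the sample. For $\alpha\in[0,1]$, the quantity $(\sum_jq_j(f_j-\alpha)^2)^{1/2}$ is 1-Lipschitz in $\sqrt q$. So is its minimum over $\alpha$. Hence both choices in (3) satisfy

$$\varphi(q,\omega)\le(1+\theta)\varphi(q',\omega)+\frac2\theta\|\sqrt q-\sqrt{q'}\|^2 .$$

For fixed $x$, the expected mass that $p(x)$ puts on $T$ is at most $m/N$. Theorem 1.2(c) and Lemma 1.3 give

$$\mathbb E_T\big\|\sqrt{q(x)}-\sqrt{q^T(x)}\big\|^2\le CL^2m/N\le C\varepsilon .$$

Therefore $\Phi\approx\mathbb E_T\Phi^T$.

Conditionally on $i\in T$, the expected mass that row $i$ puts on $T\setminus\{i\}$ is at most $(m-1)/(N-1)\le m/N$. Moreover,

$$\mathbb E_T\hat\Phi^T=\frac1N\sum_i\mathbb E_T\big[\varphi(q^T(x_i),\omega_i)\mid i\in T\big].$$

The same argument gives $\hat\Phi\approx\mathbb E_T\hat\Phi^T$. Both comparisons hold for all $f$ and $F$.

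*Step 2: the deleted points are a test set.* Fix $T$ and condition on the observations outside it. Put $y=(f,\sqrt N)\in\mathbb R^{N+1}$, so $\|y\|^2\le2N$. Then $\varphi(q^T(x),\omega)$ is the value at $y$ of one of the quadratic forms

$$\operatorname{Var}_{q^T(x)}(y_1,\dots,y_N),\qquad\sum_jq^T_j(x)\Big(y_j-\frac{F(\omega)\,y_{N+1}}{\sqrt N}\Big)^2 .$$

Their matrices do not depend on $f$. They are positive semidefinite and have norm at most $8L/K$, by Lemma 1.3. Evaluated at $\omega_i$, $i\in T$, they are i.i.d.

Apply (4) with $\tau=(J+7)L$ to each of these at most $N^J+1$ forms. With probability at least $1-N^{-4}$, for all $f$ and $F$,

$$|\hat\Phi^T-\Phi^T|\le\theta\Phi^T+\frac{CJL^2N}{Km\theta}\le\theta\Phi^T+\frac{C\varepsilon}\theta. \tag{5}$$

*Step 3: averaging.* By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-2}$ over the sample, the uniform bound (5) fails for at most a fraction $N^{-2}$ of the sets $T$. Averaging over $T$ gives $\mathbb E_T\Phi^T\approx\mathbb E_T\hat\Phi^T$. With step 1, this gives $\Phi\approx\hat\Phi$. ∎

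### C. Proof of Theorem 2.2

Fix $x$. We have $\delta(x)>\rho(x)$ if the closed ball of radius $r_-(x)$ contains a data point and that of radius $r_+(x)$ contains fewer than $k-1$. The expected counts are $K/32$ and $K/16$. By the Chernoff bound, this fails with probability at most $2e^{-cK}\le N^{-3}$. So, with probability at least $1-N^{-2}$, the set $U=\{\delta\le\rho\}$ has $\mu(U)\le1/N$. Assume this event and that of Theorem 2.1 with $\theta=1$.

Define $g_f=\min(1,\delta/\rho)\,\bar f$, with $g_f=0$ where $\delta=0$. Then $g_f=\bar f$ on the open set $U^c$. Both $\delta$ and $\rho$ are 2-Lipschitz, so (2) gives $\rho|\nabla g_f|\le CL^{3/2}$ wherever $\delta>0$. Where $\delta=0$, the same bound follows from $0\le g_f\le\delta/\rho$. Hence $g_f$ is locally Lipschitz.

By Lemma 1.3,

$$\frac1N\sum_{i,j}q^i_j(f_j-f_i)^2\le4L\,E(f). \tag{6}$$

The left side bounds the in-sample average of the variance. Theorem 2.1 therefore gives

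$$V:=\int\operatorname{Var}_{q(x)}(f)\,d\mu\le Ce(f).$$

(a) Using (2) outside $U$, we get $\mathcal D(g_f)\le48L^3V+CL^3/N\le CL^3e(f)$.

(b) Take the second choice in (3). Then $\Phi=V+\|\bar f-F\|_\mu^2$, and replacing $\bar f$ by $g_f$ changes this by at most $1/N$. By (6) and the triangle inequality,

$$\big|\hat\Phi^{1/2}-\|f-F\|_N\big|\le(4LE(f))^{1/2}.$$

The two inequalities of Theorem 2.1 now give the two claims.

(c) For binary $f$, $\operatorname{Var}_{q(x)}(f)=\bar f(1-\bar f)$. So $\mu(B)\le\frac92V+1/N$. By Cauchy–Schwarz, $\int_B\rho|\nabla g_f|\,d\mu\le(\mu(B)\,\mathcal D(g_f))^{1/2}$. ∎

### D. Proof of Theorem 2.4

Split the indices into three fixed parts $I_1,I_2,I_3$ of sizes between $N/4$ and $N/2$. Let $B(x)$ be the closed ball of radius $r_+(x)$ around $x$. With brackets denoting clipping to $[0,1]$, define

$$w_j(x)=\Big[\frac{r_+(x)-|x-x_j|}{\rho(x)}\Big],\qquad g_a(x)=\frac{\sum_{j\in I_a}w_j(x)f_j}{\max\big(\sum_{j\in I_a}w_j(x),\,K/256\big)} .$$

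We have $w_j=1$ if $|x-x_j|\le r_-(x)$. Also $\rho|\nabla w_j|\le4$, and both $w_j$ and $|\nabla w_j|$ vanish unless $x_j\in B(x)$. Each $g_a$ is bounded, locally Lipschitz and linear in $f$.

Call $x$ *regular for $I_a$* if $\sum_{j\in I_a}w_j(x)>K/256$ and $B(x)$ contains at most $K/16$ points of $I_a$. A fixed $x$ fails this with probability at most $2e^{-cK}$. By the Chernoff, Markov and union bounds, with probability at least $1-N^{-2}$:

- the set of $x$ that are irregular for some part has mass at most $N^{-4}$;
- each $x_i$ is regular for the two parts not containing $i$;
- each $B(x_i)$ contains at most $K/4$ other data points.

The last property and Theorem 1.2(a), with $n=\kappa$, give

$$P_{ij}\ge c/K\qquad\text{whenever }j\ne i\text{ and }x_j\in B(x_i). \tag{7}$$

Put $e'=E(f)+(L/K)\|f\|_N^2$. Everywhere, $g_a^2+\rho^2|\nabla g_a|^2\le CN^3\|f\|_N^2$. So irregular points contribute at most $Ce'$ to the integrals below.

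Let $(a,b,t)$ be an ordering of $(1,2,3)$. Let $S(x)$ be the set of $j\in I_a\cup I_b$ with $x_j\in B(x)$, and put

$$Q(x)=\frac1K\min_\alpha\sum_{j\in S(x)}(f_j-\alpha)^2 .$$

Where $x$ is regular for $I_a$, Jensen's inequality gives, for every $\alpha$,

$$(g_a(x)-\alpha)^2\le\frac{256}K\sum_{j\in S(x)}(f_j-\alpha)^2. \tag{8}$$

At such points the quotient rule also gives $\rho|\nabla g_a|\le(C/K)\sum_{j\in S(x)\cap I_a}|f_j-g_a|$. This sum has at most $K/16$ terms. By Cauchy–Schwarz and (8), at points regular for both $I_a$ and $I_b$,

$$\rho^2|\nabla g_a|^2+(g_a-g_b)^2\le CQ. \tag{9}$$

For $i\in I_t$, (7) and (8) give

$$Q(x_i)+(g_a(x_i)-f_i)^2\le C\sum_jP_{ij}(f_j-f_i)^2. \tag{10}$$

Condition only on the points of $I_a\cup I_b$. Both $Q(x)$ and $g_a(x)^2$ are positive semidefinite quadratic forms in $f$, of norm at most $256/K$. Apply (4) to the points of $I_t$, with $\theta=1/2$ and $\tau=5L$. With probability at least $1-N^{-2}$, for all orderings and all $f$,

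$$\int Q\,d\mu\le\frac2{|I_t|}\sum_{i\in I_t}Q(x_i)+\frac{CL}K\|f\|_N^2,$$

$$\frac1{|I_t|}\sum_{i\in I_t}g_a(x_i)^2\le2\|g_a\|_\mu^2+\frac{CL}K\|f\|_N^2 .$$

Combining these with (9) and (10) gives

$$\mathcal D(g_a)+\|g_a-g_b\|_\mu^2\le Ce',\qquad\frac1N\sum_{i\in I_t}f_i^2\le C\big(\|g_a\|_\mu^2+e'\big).$$

Summing over the three parts, we obtain for an absolute constant $C_1$

$$\mathcal D(g_1)\le C_1e',\qquad\|f\|_N^2\le C_1\big(\|g_1\|_\mu^2+e'\big).$$

On the span of the first $j$ graph eigenvectors, $e'\le\gamma\|f\|_N^2$ with $\gamma=\lambda_j^N+L/K$. If $\gamma\le1/(2C_1)$, then $\|g_1\|_\mu^2\ge\|f\|_N^2/(2C_1)$ on this span. Its image under $f\mapsto g_1$ is then $j$-dimensional, and $\lambda_j\le2C_1^2\gamma$. Otherwise $\gamma>1/(2C_1)$. In both cases $\gamma\ge c\min(1,\lambda_j)$. ∎

### E. Proof of Theorem 3.1

Rescale so that $\eta=1$, and put $v=K/N$. First consider one Gaussian. Let $\xi\sim\mathcal N(0,I_D)$ and $G(r)=\Pr(|a+\xi|\le r)$, where $a\in\mathbb R^D$. The divergence theorem, applied to the field $(a+\xi)/r$ times the Gaussian density, gives

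$$G'(r)=\frac1r\,\mathbb E\big[(D-|\xi|^2-a\cdot\xi)\,\mathbf 1\{|a+\xi|\le r\}\big].$$

For $s\ge0$, we have $\mathbb Ee^{s(D-|\xi|^2)}\le e^{s^2D}$ and $\mathbb Ee^{-s\,a\cdot\xi}=e^{s^2|a|^2/2}$. Apply Jensen's inequality conditionally on $|a+\xi|\le r$ and optimize $s$ in each bound. This gives

$$G'\le\frac Gr\big(2\sqrt D+\sqrt2\,|a|\big)\sqrt{\log(1/G)} .$$

Bounding the Gaussian density by its maximum gives $G\le(r\sqrt{e/D})^D$, so $1\le\sqrt D\le\sqrt e\,rG^{-1/D}$. Enclosing the ball in a half-space gives $|a|\le r+\sqrt{2\log(1/G)}$. Therefore

$$G'\le C\,G^{1-1/D}\log(e^2/G).$$

For $D\ge2$, the right side increases with $G\in(0,1]$, while its ratio to $G$ decreases. Treating $G\le v$ and $G\ge v$ separately, we get

$$G'\le CL\,v^{-1/D}(G+v).$$

This also holds for $D=1$, where $G'\le1$.

The last inequality is affine in $G$, so it survives averaging over the center of the Gaussian. It thus holds for $G(r)=\mu\{y:|y-x|\le r\}$. Between $r_-(x)$ and $r_+(x)$, this function rises by $v/32$ and has slope at most $CLv^{1-1/D}$. Hence $\rho\ge r_+-r_-\ge cv^{1/D}/L$. ∎

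### F. Proof of Theorem 3.3

Put $u_j=(D-|x_j|^2)/\sqrt{2D}$ and $w_{ij}=x_i\cdot x_j/\sqrt D$. With precision $\beta_i=b_i/\sqrt{2D}$, row $i$ is proportional to $e^{b_is_{ij}}$, where $s_{ij}=u_j+\sqrt2\,w_{ij}$.

For fixed $N$ and $D\to\infty$, the central limit theorem shows that the $u_j$ and the $w_{ij}$, $i<j$, converge jointly to independent standard normals. The events below have boundaries of probability zero under this limit, so it suffices to work in the limit. There, for each $i$, the $s_{ij}$ are i.i.d. $\mathcal N(0,3)$.

Let $t=\sqrt L/200$. For $b\in\{2t,4t\}$, put $Z_i(b)=\sum_{j\ne i}e^{bs_{ij}}$, which has mean $(N-1)e^{3b^2/2}$. For $n$ i.i.d. nonnegative variables, the inequality $e^{-y}\le1-y+y^2/2$ yields the standard bound

$$\Pr\Big(\sum_jY_j\le\tfrac n2\,\mathbb EY\Big)\le\exp\Big(-\frac{n(\mathbb EY)^2}{8\,\mathbb EY^2}\Big).$$

So, with probability tending to 1, every $Z_i(b)$ exceeds half its mean. Also $\max_{i\ne j}s_{ij}<\sqrt{18L}$ with probability at least $1-1/N$. On these events every affinity is at most $2N^{0.085}/(N-1)\le N^{-0.9}$, for either value of $b$. All perplexities are then at least $N^{0.9}$.

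Let $\ell_i(b)$ be the mass that row $i$, with parameter $b$, puts on $\{j:|u_j-b|\ge t\}$. Weighting by $e^{bs_{ij}}$ turns the law of $u_j$ into $\mathcal N(b,1)$. Hence

$$\mathbb E\sum_{j\ne i}e^{bs_{ij}}\mathbf 1\{|u_j-b|\ge t\}\le2e^{-t^2/2}\,\mathbb EZ_i(b).$$

By Markov's inequality, with probability tending to 1,

$$\frac1N\sum_i\big(\ell_i(2t)+\ell_i(4t)\big)<e^{-t^2/4},\qquad\#\{j:u_j>t\}<Ne^{-t^2/4}.$$

None of these events depends on $f$.

Given $f$, set $f'_j=0$ if $|u_j-2t|<t$, set $f'_j=1$ if $|u_j-4t|<t$, and keep $f'_j=f_j$ otherwise. Choose $b_i=2t$ if $f'_i=0$ and $b_i=4t$ if $f'_i=1$. Only points with $u_j>t$ have been relabeled. Row $i$ puts mass at most $\ell_i(b_i)$ on points with the opposite label. Therefore $E(f')\le e^{-t^2/4}=N^{-c}$. ∎
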